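# A SHORT PROOF OF ONE-ROUND INFERENCE FOR MANIFOLD M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the approximation and coverage theorems of Anonymous (2027) for distributed M-estimation on a manifold. Workers compute their summaries in a chart centered at a random anchor. At the point representing the target, the chain rule expresses every score and Hessian through their values in one deterministic chart, with coefficients shared by all observations. These coefficients factor out of sample averages. Both theorems then follow from one Taylor inequality and the classical limit theorems for i.i.d. means, without conditioning, uniform laws or truncation. The rates are unchanged and the assumptions are weaker. In particular, the anchor may be computed from the workers' own data.

## 1 INTRODUCTION

Suppose that observations on several machines are used to estimate a direction or a subspace. A coordinator can broadcast a rough estimate, called the anchor, collect derivatives of the loss there, and return a corrected estimate with a confidence region. Anonymous (2027, Theorems 3.1 and 3.3) justifies two such procedures, a pooled Newton step and a master-worker surrogate. The first theorem bounds their distance from the centralized fit, and the second establishes asymptotic normality and coverage. The proof, which is the only one we know, conditions on an independent anchor and passes through six auxiliary results.

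In Euclidean space, one-step estimators are classically analyzed by Taylor expansion (van der Vaart, 1998, Section 5.7). Huang and Huo (2019) treat the distributed Newton step. Jordan et al. (2019) treat the surrogate under Lipschitz Hessians and sixteenth moments; they compare sample Hessians at the true parameter and can therefore use a data-dependent start. Saparbayeva et al. (2018) carry surrogate optimization to manifolds. Kuchibhotla (2018) develops deterministic expansions under Hölder Hessians, so that probability enters only through a few averages. We adopt both this separation and the evaluation at the true parameter.

On a manifold, the coordinate system is also random. This cannot be ignored in general: Pal (2026) shows that estimating the base point changes the limit of some two-sample statistics. The tools we need come from the deterministic analysis of Newton's method. Manton (2015) uses the second-order chain rule to compare a moving chart with a fixed one. Sprecher (2016) expands the gradient in the current chart and evaluates the expansion at the coordinate of the critical point.

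Our contribution is to apply these devices to each observation at the population target. The target is the same point of the manifold in every chart. Its scores and Hessians therefore depend on the anchor only through two derivatives of a transition map, which can be taken outside any average. The resulting proof has one lemma. It also permits reuse of the initial sample, an extension that Anonymous (2027, Section 6) leaves open.

Section 2 defines the procedures. Section 3 states the theorems and compares the two arguments. Appendices A and B contain the complete proofs.

## 2 METHODOLOGY

The model and procedures are those of Anonymous (2027).

### 2.1 Target and chart coordinates

The parameter space is a smooth Riemannian manifold $\mathcal M$ without boundary, of fixed dimension $d$, with geodesic distance $\operatorname{dist}$. We are given a measurable loss $\ell(\theta;z)$ and wish to estimate $\theta_\star\in\mathcal M$. Each of $m$ workers holds $n$ observations, and all $N=mn$ observations are i.i.d. copies of $Z$. Limits are taken as $n\to\infty$, with $m\ge1$ free to vary.

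A retraction and a smooth orthonormal frame provide a chart $v\mapsto\mathcal R_p(v)$, $v\in\mathbb R^d$, centered at each $p$ near $\theta_\star$. Put

$$\phi_{p,z}(v)=\ell\{\mathcal R_p(v);z\},\qquad s_p(v,z)=\nabla\phi_{p,z}(v),\qquad H_p(v,z)=\nabla^2\phi_{p,z}(v),$$

and abbreviate $s_\star(z)=s_{\theta_\star}(0,z)$ and $H_\star(z)=H_{\theta_\star}(0,z)$. Matrix norms are operator norms.

### 2.2 Regularity conditions

Fix a neighborhood $V$ of $\theta_\star$ and a ball $\mathbb B=\{v:\|v\|<r_0\}$.

**Assumption 2.1 (Charts).** The map $(p,v)\mapsto\mathcal R_p(v)$ is smooth near $V\times\overline{\mathbb B}$, with $\mathcal R_p(0)=p$. For $p\in V$, it sends $\mathbb B$ diffeomorphically onto an open set containing $\theta_\star$. For fixed constants $0<c_R\le C_R$,

$$c_R\|v-w\|\le\operatorname{dist}\{\mathcal R_p(v),\mathcal R_p(w)\}\le C_R\|v-w\|,\qquad p\in V,\ v,w\in\mathbb B.\tag{2.1}$$

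**Assumption 2.2 (Loss).** For almost every $z$ and all $p\in V$, the function $\phi_{p,z}$ is $C^2$ near $\overline{\mathbb B}$, and

$$\|H_p(v,z)\|\le M(z),\qquad\|H_p(v,z)-H_p(w,z)\|\le L(z)\|v-w\|^\rho,\qquad v,w\in\mathbb B.\tag{2.2}$$

Here $\rho\in(0,1]$ and $\mathbb E\{\|s_\star\|^2+M^2+L\}<\infty$.

**Assumption 2.3 (Target).** We have $\mathbb Es_\star=0$, and $A_\star=\mathbb EH_\star$ has smallest eigenvalue $\lambda>0$.

**Assumption 2.4 (Anchor).** The anchor $p_0$ is a random point with $\operatorname{dist}(p_0,\theta_\star)=O_p(a_N)$ for a deterministic sequence $a_N\to0$.

Each condition follows from the assumption with the same number in Anonymous (2027), where $a_N$ is written $a_{n_0}$. We have dropped independence of the anchor and the two Hölder conditions in $p$.

Since the target is only a local minimizer, the ball must be small. We take

$$r_0^\rho\,\mathbb EL\le\lambda/2.\tag{2.3}$$

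Shrinking $r_0$, and then $V$, achieves this while preserving the assumptions. The original theorems use the same convention: the radius chosen in Anonymous (2027, Section G.1) satisfies (2.3).

Write $v_\star=\mathcal R_{p_0}^{-1}(\theta_\star)$ for the random coordinate of the target, and set $Q_\star=\mathbb E(s_\star s_\star^{\mathsf T})$ and $\Sigma_\star=A_\star^{-1}Q_\star A_\star^{-1}$.

### 2.3 Summaries and estimators

Let $P_n$ denote the average over the first worker, called the master, and $P_N$ the average over all workers. Throughout, $k\in\{n,N\}$. The summaries are

$$g_k=P_ks_{p_0}(0,\cdot),\qquad A_k=P_kH_{p_0}(0,\cdot),$$

$$S_N=P_N\{s_{p_0}(0,\cdot)s_{p_0}(0,\cdot)^{\mathsf T}\},\qquad Q_N=S_N-g_Ng_N^{\mathsf T}.$$

Thus $A_n$ is the master Hessian, denoted $H_1$ in the original paper. One formula covers both objectives:

$$f_k(v)=P_k\phi_{p_0,\cdot}(v)+\langle g_N-g_k,v\rangle,\qquad\widehat v_k=\operatorname*{arg\,min}_{v\in\mathbb B}f_k(v).\tag{2.4}$$

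The choice $k=N$ gives the centralized fit, and $k=n$ gives the surrogate. The one-round estimators are

$$\widetilde v^{\mathrm N}=-A_N^{-1}g_N\quad\text{(Newton)},\qquad\widetilde v^{\mathrm S}=\widehat v_n\quad\text{(surrogate)}.$$

For $\bullet\in\{\mathrm N,\mathrm S\}$, let $\widetilde\theta^\bullet=\mathcal R_{p_0}(\widetilde v^\bullet)$, and let $\widehat\theta_N=\mathcal R_{p_0}(\widehat v_N)$.

### 2.4 Confidence regions

Either estimator may be paired with either covariance estimate $\widehat\Sigma_k=A_k^{-1}Q_NA_k^{-1}$. For a chosen pair, define

$$W(v)=N(v-\widetilde v^\bullet)^{\mathsf T}\widehat\Sigma_k^{-1}(v-\widetilde v^\bullet),\qquad\mathcal C_{1-\alpha}=\{\mathcal R_{p_0}(v):v\in\mathbb B,\ W(v)\le\chi^2_{d,1-\alpha}\},$$

where $\chi^2_{d,1-\alpha}$ is the chi-squared quantile. The region is reported if the estimate exists, the matrices being inverted are positive definite, and

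$$\|\widetilde v^\bullet\|+\{\chi^2_{d,1-\alpha}\|\widehat\Sigma_k\|/N\}^{1/2}<r_0.\tag{2.5}$$

Otherwise $\mathcal C_{1-\alpha}$ is empty. Any other quantity is set to zero where it is undefined.

## 3 THEORETICAL RESULTS

Define the rates

$$\delta=a_N+N^{-1/2},\qquad r^{\mathrm N}=\delta^{1+\rho},\qquad r^{\mathrm S}=\delta^{1+\rho}+n^{-1/2}\delta.$$

Theorems 3.1 and 3.2 below contain all conclusions of Theorems 3.1 and 3.3 of Anonymous (2027), respectively.

### 3.1 Approximation of the centralized fit

**Theorem 3.1.** *Let Assumptions 2.1 to 2.4 hold, with the radius chosen as in (2.3). With probability tending to one, $A_n$ and $A_N$ are positive definite, both minimizers in (2.4) exist and are unique, and $\widetilde v^{\mathrm N}\in\mathbb B$. Moreover:*

*(a) Both $\|\widetilde v^{\mathrm N}-\widehat v_N\|$ and $\operatorname{dist}(\widetilde\theta^{\mathrm N},\widehat\theta_N)$ are $O_p(r^{\mathrm N})$.*

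*(b) We have $\widetilde v^{\mathrm S}=-A_n^{-1}g_N+O_p(\delta^{1+\rho})$. Both $\|\widetilde v^{\mathrm S}-\widehat v_N\|$ and $\operatorname{dist}(\widetilde\theta^{\mathrm S},\widehat\theta_N)$ are $O_p(r^{\mathrm S})$.*

*(c) We have $\widetilde v^{\mathrm S}-\widetilde v^{\mathrm N}=(A_N^{-1}-A_n^{-1})g_N+O_p(\delta^{1+\rho})$.*

The original proof uses independence to obtain $A_n-A_N=O_p(n^{-1/2})$. Our bound has an extra term $O_p(\delta^\rho)$. This costs nothing in the theorem, because the difference multiplies $g_N=O_p(\delta)$ and the remainder $\delta^{1+\rho}$ is already present.

### 3.2 Limit law and coverage

**Theorem 3.2.** *Under the conditions of Theorem 3.1, the following hold for $\bullet\in\{\mathrm N,\mathrm S\}$ and $k\in\{n,N\}$.*

*(a) The estimator satisfies*

$$\widetilde v^\bullet-v_\star=-A_\star^{-1}P_Ns_\star+O_p(r^\bullet).\tag{3.1}$$

*If $\sqrt N r^\bullet\to0$, the remainder is $o_p(N^{-1/2})$ and $\sqrt N(\widetilde v^\bullet-v_\star)\Rightarrow\mathcal N(0,\Sigma_\star)$.*

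*(b) With no further rate condition, $A_k\to A_\star$, $Q_N\to Q_\star$ and $\widehat\Sigma_k\to\Sigma_\star$ in probability.*

*(c) If $\sqrt N r^\bullet\to0$ and $Q_\star\succ0$, then $W(v_\star)\Rightarrow\chi^2_d$ and $\mathbb P(\theta_\star\in\mathcal C_{1-\alpha})\to1-\alpha$.*

### 3.3 Anchors fitted to the worker data

Assumption 2.4 restricts only the accuracy of the anchor, so no observations need to be set aside.

**Corollary 3.3.** *Under the conditions of Theorem 3.1, suppose that $Q_\star\succ0$ and that $p_0$ is computed from the worker data with $a_N=n^{-1/2}$.*

*(a) If $m=o(n^\rho)$, both procedures have limiting coverage $1-\alpha$.*

*(b) If $\rho=1$ and $m=o(n^2)$, the same holds after a second round anchored at the first-round estimate.*

Part (a) removes the variance factor $1+n_0/N$ incurred by reserving $n_0$ initial observations. Part (b) covers the two-round surrogate, which Anonymous (2027, Section C.1) examines only numerically. Jordan et al. (2019) give Euclidean counterparts for Lipschitz Hessians.

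### 3.4 Comparison with the original proof

Table 1 accounts for each component of the original argument. Only the localization of a convex minimizer is retained. That step is standard, and versions appear in Kuchibhotla (2018, Theorem 2.2) and Anonymous (2027, Lemma G.1); we prove what we need directly. The only probability results we invoke are Chebyshev's inequality, the law of large numbers, the central limit theorem, and the Slutsky and continuous mapping theorems.

Table 1: Components of the proof in Anonymous (2027) and their treatment here.

| Original component | Treatment here |
|---|---|
| Population identification in every chart (Proposition E.1) | Only the choice of radius is kept |
| Deterministic localization (Lemma G.1) | The inequality $f_k(\widehat v_k)\le f_k(0)$ and Taylor's formula |
| Conditional uniform law by a covering argument (Lemma G.2) | Not needed |
| Conditional moment bounds and score transfer (Lemmas G.3, G.4) | The exact identities (A.5) |
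| Centralized limit theorem (Theorem E.6) | Not needed |
| Truncation for the score covariance (Section I.1) | Cauchy–Schwarz |

## 4 CONCLUDING REMARKS

The approximation and coverage guarantees rest on one Taylor inequality, evaluated at the target coordinate and at the two minimizers. The chain rule determines the gradient at the first point, and the gradient vanishes at the other two. Neither fact depends on how the anchor was obtained.

Like the original results, ours are asymptotic and assume fixed dimension. Finite-sample versions would require explicit bounds on the transition map and tail bounds for the fixed averages used in Appendix A.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous (2027). Distributed inference for manifold M-estimators. Manuscript under review for ICLR 2027.

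Huang, C. and Huo, X. (2019). A distributed one-step estimator. *Mathematical Programming*, **174**, 41–76. arXiv:1511.01443.

Jordan, M. I., Lee, J. D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, **114**, 668–681.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Manton, J. H. (2015). A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds. *Numerische Mathematik*, **129**, 91–125. arXiv:1207.5087.

Pal, S. (2026). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.

Saparbayeva, B., Zhang, M. M., and Lin, L. (2018). Communication efficient parallel algorithms for optimization on manifolds. In *Advances in Neural Information Processing Systems 31*, 3574–3584.

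Sprecher, M. (2016). A direct proof for quadratic convergence of the geometric Newton method. arXiv:1607.03869.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

## A SUPPORTING EXPANSION OF THE SUMMARIES

We work on the event $\{p_0\in V\}$, whose probability tends to one, and take $n$ large enough that $N^{-1/2}\le\delta\le\delta^\rho\le1$. By continuity, (2.2) extends to $\overline{\mathbb B}$. Chebyshev's inequality and the law of large numbers give

$$P_ks_\star=O_p(k^{-1/2}),\qquad P_kH_\star=A_\star+O_p(k^{-1/2}),\qquad P_kL\xrightarrow{p}\mathbb EL.\tag{A.1}$$

None of these averages involves the anchor.

By (2.4), $\nabla f_k(0)=g_N$ and $\nabla^2f_k(v)=P_kH_{p_0}(v,\cdot)$. Averaging (2.2), and then integrating along the segment from $0$ to $v\in\overline{\mathbb B}$, yields

$$\|\nabla^2f_k(v)-A_k\|\le(P_kL)\|v\|^\rho,\tag{A.2}$$

$$\|\nabla f_k(v)-g_N-A_kv\|\le(P_kL)\|v\|^{1+\rho}.\tag{A.3}$$

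**Lemma A.1.** *Under Assumptions 2.1 to 2.4, $v_\star$ and $g_N$ are $O_p(\delta)$, and*

$$A_k=A_\star+O_p(k^{-1/2}+\delta^\rho),\qquad g_N=P_Ns_\star-A_\star v_\star+O_p(\delta^{1+\rho}),\qquad Q_N\xrightarrow{p}Q_\star.\tag{A.4}$$

*Proof. Step 1: change of chart.* By (2.1), $\|v_\star\|\le\operatorname{dist}(p_0,\theta_\star)/c_R=O_p(\delta)$. The transition map $\psi_p(v)=\mathcal R_{\theta_\star}^{-1}\{\mathcal R_p(v)\}$ is jointly smooth near $(p,v)=(\theta_\star,0)$, and $\psi_{\theta_\star}$ is the identity. Since $(p_0,v_\star)$ lies within $O_p(\delta)$ of $(\theta_\star,0)$,

$$J:=D\psi_{p_0}(v_\star)=\mathrm I_d+O_p(\delta),\qquad K_l:=\nabla^2\psi^l_{p_0}(v_\star)=O_p(1),$$

where the superscript $l$ denotes a component. Near $v_\star$ we have $\phi_{p_0,z}=\phi_{\theta_\star,z}\circ\psi_{p_0}$, and $\psi_{p_0}(v_\star)=0$. The chain rule therefore gives

$$s_{p_0}(v_\star,z)=J^{\mathsf T}s_\star(z),\qquad H_{p_0}(v_\star,z)=J^{\mathsf T}H_\star(z)J+\sum_{l=1}^ds^l_\star(z)K_l.\tag{A.5}$$

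The matrices $J$ and $K_l$ are the same for every $z$, so they factor out of $P_k$.

*Step 2: Hessians.* Average the second identity in (A.5) and use (A.1):

$$\nabla^2f_k(v_\star)=J^{\mathsf T}(P_kH_\star)J+\sum_{l=1}^d(P_ks_\star^l)K_l=A_\star+O_p(k^{-1/2}+\delta).$$

By (A.2), $A_k$ differs from this matrix by $O_p(\delta^\rho)$. This proves the first relation in (A.4). In particular, $A_N=A_\star+O_p(\delta^\rho)$.

*Step 3: pooled score.* The first identity in (A.5) gives $\nabla f_N(v_\star)=J^{\mathsf T}P_Ns_\star$. Hence (A.3) at $v=v_\star$ reads

$$g_N=J^{\mathsf T}P_Ns_\star-A_Nv_\star+O_p(\delta^{1+\rho}).$$

Replacing $J$ by $\mathrm I_d$ costs $O_p(\delta^2)$, and replacing $A_N$ by $A_\star$ costs $O_p(\delta^{1+\rho})$. The second relation in (A.4) follows, and with it $g_N=O_p(\delta)$.

*Step 4: score covariance.* Put $e(z)=s_{p_0}(0,z)-s_\star(z)$. Adding and subtracting $s_{p_0}(v_\star,z)$, we obtain from (2.2) and (A.5)

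$$\|e(z)\|\le M(z)\|v_\star\|+\|J-\mathrm I_d\|\,\|s_\star(z)\|.$$

Both $P_NM^2$ and $P_N\|s_\star\|^2$ are $O_p(1)$, so $P_N\|e\|^2=O_p(\delta^2)$. By Cauchy–Schwarz,

$$\|S_N-P_N(s_\star s_\star^{\mathsf T})\|\le P_N\|e\|^2+2\{P_N\|e\|^2\,P_N\|s_\star\|^2\}^{1/2}=O_p(\delta).$$

The law of large numbers gives $P_N(s_\star s_\star^{\mathsf T})\to_pQ_\star$. Since $g_N\to_p0$, we conclude that $Q_N\to_pQ_\star$. □

**Remark A.2.** The proofs use Assumption 2.2 only at $p=\theta_\star$ and $p=p_0$. For an independent anchor, they therefore remain valid if the exceptional null set in that assumption depends on $p$: the worker observations almost surely avoid both relevant sets.

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of the approximation theorem

*Proof. Step 1: both minimizers.* By (A.1), (A.2), (A.4) and (2.3),

$$\sup_{v\in\overline{\mathbb B}}\|\nabla^2f_k(v)-A_\star\|\le\|A_k-A_\star\|+(P_kL)r_0^\rho\le\lambda/2+o_p(1).$$

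Thus, with probability tending to one, $\nabla^2f_k\succeq(\lambda/4)\mathrm I_d$ on $\overline{\mathbb B}$ for both values of $k$. On this event $A_k\succ0$, $\|A_k^{-1}\|\le4/\lambda$, and $f_k$ has a unique minimizer $w$ on $\overline{\mathbb B}$. Taylor's formula gives

$$0\ge f_k(w)-f_k(0)\ge-\|g_N\|\,\|w\|+\lambda\|w\|^2/8,$$

so $\|w\|\le8\|g_N\|/\lambda=O_p(\delta)$. With probability tending to one, $w$ is therefore interior. Then $w=\widehat v_k$ and $\nabla f_k(w)=0$. Evaluating (A.3) at $w$ and multiplying by $A_k^{-1}$ gives

$$\widehat v_k=-A_k^{-1}g_N+O_p(\delta^{1+\rho}),\qquad k\in\{n,N\}.\tag{B.1}$$

Also $\widetilde v^{\mathrm N}=O_p(\delta)$, so it lies in $\mathbb B$ with probability tending to one.

*Step 2: comparison.* For $k=N$, (B.1) is the coordinate bound in (a). For $k=n$, it is the expansion in (b), and subtracting $\widetilde v^{\mathrm N}=-A_N^{-1}g_N$ gives (c). By Lemma A.1,

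$$(A_N^{-1}-A_n^{-1})g_N=A_N^{-1}(A_n-A_N)A_n^{-1}g_N=O_p\{(n^{-1/2}+\delta^\rho)\delta\}=O_p(r^{\mathrm S}).$$

Hence

$$\widetilde v^{\mathrm S}-\widetilde v^{\mathrm N}=O_p(r^{\mathrm S}),\tag{B.2}$$

which together with (a) gives the coordinate bound in (b). Both distance bounds follow from (2.1). □

### B.2 Proof of the inference theorem

*Proof. Part (a).* We have $A_N^{-1}=A_\star^{-1}+O_p(\delta^\rho)$ and $g_N=O_p(\delta)$. By (A.4),

$$\widetilde v^{\mathrm N}=-A_\star^{-1}g_N+O_p(\delta^{1+\rho})=v_\star-A_\star^{-1}P_Ns_\star+O_p(\delta^{1+\rho}).$$

This is (3.1) for the Newton estimator, and (B.2) transfers it to the surrogate. The normal limit follows from $\sqrt NP_Ns_\star\Rightarrow\mathcal N(0,Q_\star)$ and Slutsky's theorem.

*Part (b).* Convergence of $A_k$ and $Q_N$ is contained in (A.4). Since $A_\star$ is invertible, continuous mapping gives $\widehat\Sigma_k\to_p\Sigma_\star$.

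*Part (c).* Now $\Sigma_\star\succ0$, so (a) and (b) give $W(v_\star)\Rightarrow\chi_d^2$. With probability tending to one, the estimate exists and $A_n$, $A_N$ and $\widehat\Sigma_k$ are positive definite. The left side of (2.5) is $O_p(\delta)$. The region is therefore reported with probability tending to one. When it is reported, injectivity of $\mathcal R_{p_0}$ on $\mathbb B$ shows that $\theta_\star\in\mathcal C_{1-\alpha}$ exactly when $W(v_\star)\le\chi^2_{d,1-\alpha}$. The probability of this inequality tends to $1-\alpha$. □

### B.3 Proof of the data-reuse corollary

*Proof.* Since $r^{\mathrm N}\le r^{\mathrm S}$, Theorem 3.2(c) reduces both parts to checking $\sqrt Nr^{\mathrm S}\to0$.

In (a), $\delta=O(n^{-1/2})$. Thus $r^{\mathrm S}=O(n^{-(1+\rho)/2})$ and $\sqrt Nr^{\mathrm S}=O\{(m/n^\rho)^{1/2}\}\to0$.

In (b), (3.1) and (2.1) show that the first-round estimate satisfies Assumption 2.4 with $a_N=N^{-1/2}+n^{-1}$. In the second round, $\delta=O(N^{-1/2}+n^{-1})=O(n^{-1/2})$. Hence $r^{\mathrm S}=O(n^{-1/2}\delta)$ and $\sqrt Nr^{\mathrm S}=O(n^{-1/2}+\sqrt m/n)\to0$. □
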